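# Sharp gradient exponents for recurrent networks with self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is added to recurrent networks to keep gradients from vanishing. The standard guarantees, due to Kerg et al., are lower bounds of order $1/T$ for uniform attention over $T$ steps, and of order $1/\kappa^d$ for $\kappa$-sparse attention of dependency depth $d$. Both are derived for a linear network, with the derivatives of the attention weights discarded. We solve the uniform model exactly. Its $1/T$ bound holds if and only if the recurrent matrix has an eigenvalue in the disc $|\lambda-\frac12|\le\frac12$. We then show that the discarded derivatives restore the exponent. For a tanh network with noisy inputs and nonzero dot-product attention, the exact Jacobians are almost surely not summable in $T$, for every recurrent matrix and in every direction. If the network is contractive, its recurrent matrix is invertible and its inputs are stationary and ergodic, the Jacobians follow a power law with exponent at least $-1$, which is optimal. For contractive sparse attention with any analytic alignment function, the smallest singular value of the exact Jacobian is at least $(2\kappa)^{-O(d+1)}$ for most gains, independently of $T$.

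## 1 Introduction

A network can learn a dependency between two distant events only if an error signal travels from the later event back to the earlier one. In a stable recurrent neural network (RNN), this signal decays exponentially with the distance [2, 3]. Soft attention [4, 5] connects the present directly to stored states and is the usual remedy.

Kerg et al. [1] made the remedy quantitative. Their main theorems state that gradients are $\Omega(1/T)$ under uniform attention and $\Omega(1/\kappa^d)$ under sparse attention. The proofs concern a simplified network: the non-linearity is removed, the attention weights are equal, and the terms that come from differentiating those weights are set to zero. In the network that is actually trained, gradient paths are products of non-commuting matrices. A short path then gives no lower bound by itself, since other paths can cancel it.

We prove *lower bounds for the exact gradient of the non-linear network, including the derivatives of the softmax*. Cancellation does occur: the $\Omega(1/T)$ bound is false for some matrices that satisfy its hypotheses. Our central result is that dot-product attention on noisy inputs prevents this loss of exponent, however weakly its scores depend on the states.

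Section 2 reviews earlier work. Section 3 states the results for uniform, dense softmax and sparse attention. Section 4 lists what remains open, and Appendix A contains the proofs.

## 2 Background

The closest work is [1], whose model and path expansion we use. Two recent papers study gradients when attention sits inside a feedback loop. Oncescu et al. [6] give an exact formula for the influence of the first token in a linear recurrence with uniform attention. Our Theorem 1 is an analogue for the model of [1], which also has a state-to-state connection. Horbatko [7] proves power-law upper bounds, and gives a construction attaining them, for a layer whose feedback weights are computed from its input. That loop is linear in the states it feeds back. We know of no earlier lower bound with the sharp exponent for a non-linear recurrence whose attention depends on its own states.

Several ideas in our proofs come from elsewhere. Furuya et al. [8] use Laplace-type transforms to show that attention distinguishes token distributions. Averaging an empirical measure in logarithmic time is standard for self-interacting processes [9]. Blumer et al. [10] study the response of a transformer's stationary token distribution to its history over a finite vocabulary, and our operator $\mathcal L$ plays a similar role. Lemma 1 is a classical Cartan-type estimate [11], and Lemma 2 is a Perron-type theorem in the spirit of Pituk [12]. Analyticity has been used to show that transformers are generically injective [13]. Theorem 4 uses it quantitatively.

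## 3 Theoretical analysis of gradient propagation

Let $s_0=0$, and let $\xi_k=Ux_k+b\in\mathbb R^n$ be the input drive. For $k\ge1$,

$$h_k=\tanh(Vs_{k-1}+\xi_k),\qquad s_k=h_k+c_k,\qquad c_k=\sum_{i\in A_k}\alpha_{i,k}h_i,\qquad \alpha_{i,k}=\frac{e^{a(s_{k-1},h_i)}}{\sum_{j\in A_k}e^{a(s_{k-1},h_j)}} .$$

Here $a$ is the alignment function and $\emptyset\ne A_k\subseteq\{1,\dots,k\}$ is the mask. We put $\alpha_{i,k}=0$ for $i\notin A_k$. With $Q=[-1,1]^n$, we have $h_k\in Q$ and $s_k\in2Q$.

Fix $t\ge 1$ and write $G_k=ds_k/dh_t$. A loss $L$ read out at time $T$ has $\nabla_{h_t}L=G_T^\top\nabla_{s_T}L$. As in the proofs of [1], the quantity to bound is $G_T$.

### 3.1 Preliminaries

**Proposition 1** ([1]). *Put $J_i=\operatorname{diag}(1-h_i^2)V$ and*

$$E_{i,k}=1_{i=k}I+\alpha_{i,k}\big(I+(h_i-c_k)\,\partial_ha(s_{k-1},h_i)\big),\qquad Y_k=\sum_i\alpha_{i,k}(h_i-c_k)\,\partial_sa(s_{k-1},h_i).$$

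*Then, for $k\ge t$,*

$$G_k=E_{t,k}+\sum_{l=t}^{k-1}F_{k,l}G_l,\qquad F_{k,l}=E_{l+1,k}J_{l+1}+1_{k=l+1}Y_k. \tag{1}$$

This is the chain rule, since the derivative of $c_k$ in the $i$-th score is $\alpha_{i,k}(h_i-c_k)$.

**Definitions:**

- Attention is *dense* if $A_k=\{1,\dots,k\}$. It is *$\kappa$-sparse* if $|A_k|\le\kappa$ for all $k\le T$.
- *Dot-product attention* has $a(s,h)=(Ws)\cdot h$.
- The *idealized model* is (1) with $J_i=V$, $Y_k=0$ and $E_{i,k}=(1_{i=k}+1/k)I$. It is the model behind Theorem 1 of [1].
- The inputs are *noisy* if, for some $\Lambda$ and all $k$, we have $|\xi_k|\le\Lambda$ and the law of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$ has density at most $\Lambda$. Any bounded sequence becomes noisy after adding arbitrarily small independent uniform noise.
- A *dependency chain of depth $j$* is a sequence $t\le k_0<\dots<k_j=T$ with $t\in A_{k_0}\cup\{k_0\}$ and $k_{r-1}+1\in A_{k_r}\cup\{k_r\}$ for $1\le r\le j$. The *dependency depth* $d$ is the least such $j$.

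### 3.2 Uniform relevance case

**Theorem 1.** *In the idealized model, let $V$ have spectral radius less than $1$, and put $M=V(I-V)^{-1}$. Then*

$$G_T=T^{\,M-I}\big(\gamma_t(V)+o(1)\big)\qquad(T\to\infty),$$

*where $\gamma_t$ is an explicit holomorphic function on the unit disc, positive on $(-1,1)$. Moreover, $\|G_T\|=\Omega(1/T)$ if and only if $V$ has an eigenvalue with $|\lambda-\frac12|\le\frac12$.* (Proof in Appendix A.3.)

The bound in [1] is stated for every normal $V$ of spectral radius less than $1$. Theorem 1 corrects it: $V=-\frac12I$ gives $\|G_T\|=\Theta(T^{-4/3})$. This example also occurs in the non-linear network. If all $\xi_k$ vanish, then so do all states, and with dense attention (1) is exactly the idealized model.

**Intuition:** The direct path contributes $1/T$. Each later state also stores a small response to $h_t$. When the feedback is negative, these responses gradually erase the direct contribution.

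### 3.3 Dense softmax case

Our main results concern the exact recursion (1). The first places no restriction on $V$.

**Theorem 2.** *Consider dense dot-product attention with any $W\ne0$, any $V$, and noisy inputs. Almost surely, for every $t\ge1$ and every $v\ne0$,*

$$\sum_{T\ge t}|G_Tv|=\infty .$$

*In particular, $\limsup_T\,T(\log T)^{1+\varepsilon}|G_Tv|=\infty$ for every $\varepsilon>0$.* (Proof in Appendix A.4.2.)

The second result applies to each large $T$. It concerns contractive networks, where an RNN without attention loses its gradient exponentially fast.

**Theorem 3.** *Suppose in addition that the inputs are stationary and ergodic, that $V$ is invertible, and that*

$$(1+\ell)\|V\|+n\|W\|<1,\qquad\text{where }\ \ell=(1+4n\|W\|)\,e^{4n\|W\|}. \tag{2}$$

*There is a deterministic compact operator $\mathcal L$ such that, for each fixed $t$ and $v\neq0$,*

$$\frac{\log|G_Tv|}{\log T}\longrightarrow\beta-1\quad\text{in probability}.$$

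*Almost surely, $\beta\ge0$ and $\beta$ is the real part of a point in the spectrum of $\mathcal L$. Hence $|G_Tv|\ge T^{-1-\varepsilon}$ with probability tending to $1$, for every $\varepsilon>0$.* (Proof in Appendices A.4.3 and A.4.4.)

The exponent $-1$ is optimal, because $\|\mathcal L\|=O(\|V\|)$ as $V\to0$. Neither the noise nor the condition $W\ne0$ can be dropped from these theorems. The example after Theorem 1 shows the first, and Remark 1 shows the second.

**Intuition:** Uniform attention sees only the sum of the stored responses, so negative feedback has to cancel just $n$ numbers. Dot-product attention with a varying query sees a Laplace transform of the responses. Responses stored at other states, with finite total size, cannot cancel the transform of a point mass at $h_t$.

### 3.4 Sparse relevance case with bounded dependency depth

We now allow any alignment function that is real-analytic near $2Q\times Q$, including the additive one of [4]. Let $a_s$ and $a_h$ be the maxima of $|\partial_sa|$ and $|\partial_ha|$ on that set. Write $G_T(g)$ for the Jacobian of the network with weights $(gV,gU,gb)$, where $g\in[0,1]$ is a gain.

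**Theorem 4.** *Let $V$ be invertible, with $(2+\sqrt n\,a_h)\|V\|+\sqrt n\,a_s<1$. There are constants $C,c,r_0>0$, depending only on $n,a,V,\Lambda$, such that the following hold for all inputs with $|\xi_k|\le\Lambda$, all prescribed $\kappa$-sparse masks, and all $t\le T$.*

*(a) For $0<\varepsilon<1$, and for all $g\in[0,1]$ outside a set of measure at most $\varepsilon$,*

$$\sigma_{\min}\big(G_T(g)\big)\ge(2\kappa)^{-C(d+1)\log(4/\varepsilon)} .$$

*(b) For $0<r\le r_0$ and $\eta=C/\log(1/r)$,*

$$\exp\Big(\frac1r\int_0^r\log\|G_T(g)\|\,dg\Big)\ge c^{\,d+1}r^d\,\kappa^{-(1+\eta)(d+1)} .$$

(Proof in Appendix A.5.)

Part (a) controls the smallest singular value, so it bounds $|\nabla_{h_t}L|/|\nabla_{s_T}L|$ from below for every loss. For bounded $\kappa$ and $d$, the bound does not depend on $T$.

The proof of Theorem 2 in [1] produces the term $\lambda^d\kappa^{-(d+1)}$ for a positive eigenvalue $\lambda$. Part (b) recovers this power of $\kappa$, up to the factor $1+\eta$, for the exact gradient and without a positive eigenvalue. One cannot take $\eta=0$: apply Theorem 1 with zero inputs, $\kappa=T$, $d=0$ and $V$ a negative multiple of $I$.

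**Intuition:** At small gain, the shortest chains dominate and all have the same sign. The Jacobian is a bounded holomorphic function of the gain, so it cannot be much smaller than this leading term for many gains.

## 4 Conclusion & Discussion

The exponent $-1$ proposed in [1] is correct for dot-product attention on noisy inputs, in the senses of Theorems 2 and 3. It results from the dependence of attention on the query, which the uniform model omits.

We do not know whether the $T^{-\varepsilon}$ in Theorem 3 can be replaced by a constant, or whether a bound for each large $T$ holds without contraction. Theorems 2 and 3 assume noise in all $n$ directions and do not cover additive attention. Theorem 4 has neither restriction, but its exponent is weaker and its exceptional gains may depend on $t$, $T$ and the inputs. It also requires masks that do not depend on the weights, so it does not directly cover the relevancy screening mechanism of [1].

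## Broader Impact

This work is theoretical. Its bounds are asymptotic or have large constants, and they do not guarantee that training succeeds at a given sequence length.

---

# Supplemental Material

## A Theoretical analysis of gradient propagation

### A.1 Notational convention

Vectors carry the Euclidean norm and matrices the operator norm. Positive constants $C,c$ may change from line to line and never depend on time indices. In almost sure statements, the terms $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. We write $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Spectra are taken after complexification.

### A.2 Preliminary results

**Lemma 1.** *Let $\Omega\subset\mathbb C$ be bounded, convex and open, with $[0,1]\subset\Omega$. Let $\varphi$ be holomorphic on $\Omega$, with $|\varphi|<1$ and $\varphi(0)\ne0$, and put $\psi=\log(1/|\varphi|)$. For some $c>0$ depending only on $\Omega$,*

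$$\int_0^1e^{c\psi(x)/\psi(0)}\,dx\le2,\qquad\text{and hence}\qquad\int_0^1\psi\le\psi(0)/c .$$

*If $\Omega$ is the disc $|z|<R$ with $R\ge4$, then $\int_0^1\psi\le(1+C/\log R)\,\psi(0)$ for an absolute constant $C$.*

*Proof.* The Riesz decomposition [11] gives $\psi=H+\sum_j\mathcal G(\cdot,z_j)$. Here $H\ge0$ is harmonic, $\mathcal G$ is the Green function of $\Omega$, and the $z_j$ are the zeros of $\varphi$. By convexity, it suffices to prove the inequalities for each nonzero summand in place of $\psi$.

Fix a compact convex neighborhood $K\subset\Omega$ of $[0,1]$. Harnack's inequality handles $H$ and the terms with $z_j\notin K$. For $z\in K$, we have $\mathcal G(0,z)\ge c_1>0$ and $\mathcal G(x,z)\le\log(\operatorname{diam}\Omega/|x-z|)$. The first integral is then at most $\int_0^1(\operatorname{diam}\Omega/|x-z|)^{c/c_1}dx$, which is at most $2$ for small $c$.

In the disc,

$$\mathcal G(x,z)-\mathcal G(0,z)=\log|1-\bar zx/R^2|+\log\frac{|z|}{|x-z|}.$$

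The integral of this over $[0,1]$ is bounded above by an absolute constant. If $|z|\le\sqrt R$, then $\mathcal G(0,z)\ge\frac12\log R$, and the claim follows. All other summands are harmonic on $|x|<\sqrt R$, where Harnack's inequality gives the factor $(\sqrt R+1)/(\sqrt R-1)$. ∎

**Lemma 2.** *Let $\mathcal S$ be an invertible bounded operator on a Banach space, with countable spectrum. If $x_j\ne0$ and $x_{j+1}=\mathcal Sx_j+o(\|x_j\|)$, then $\|x_j\|^{1/j}$ converges to the modulus of a spectral point.*

*Proof.* Let $r>0$ not be such a modulus. Choose $r_-<r<r_+$ so that the annulus $r_-\le|z|\le r_+$ misses the spectrum. The Riesz projections split each vector as $x=x^++x^-$. There is an equivalent norm with

$$\|x\|=\max(\|x^+\|,\|x^-\|),\qquad\|\mathcal Sx^+\|\ge r_+\|x^+\|,\qquad\|\mathcal Sx^-\|\le r_-\|x^-\|.$$

If $\|x_j^+\|\ge\|x_j^-\|$ at a sufficiently large $j$, then $\|x_{j+1}^+\|\ge(r_+-o(1))\|x_j\|\ge\|x_{j+1}^-\|$. The inequality therefore persists, and $\liminf\|x_j\|^{1/j}\ge r_+$. Otherwise $\|x_j\|=\|x_j^-\|$ for all large $j$, and $\limsup\|x_j\|^{1/j}\le r_-$.

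The lower and upper limits are positive and finite, and we have shown that the closed interval between them consists of moduli of spectral points. It is countable, so it is a single point. ∎

### A.3 Uniform attention case

*Proof of Theorem 1.* In the idealized model $G_k=u_k(V)$, where the polynomials $u_k(\lambda)$ are defined by

$$y_t=1,\qquad m_k=\sum_{i=t}^ky_i,\qquad u_k=y_k+m_k/k,\qquad y_{k+1}=\lambda u_k .$$

Let $|\lambda|<1$ and $\zeta=\lambda/(1-\lambda)$. Then $\operatorname{Re}\zeta>-\frac12$. Also, $\operatorname{Re}\zeta\ge0$ exactly when $\operatorname{Re}\lambda\ge|\lambda|^2$, that is, when $|\lambda-\frac12|\le\frac12$.

**Step 1: asymptotics.** The relation $ky_{k+1}=\lambda ky_k+\lambda m_k$ shows that $H(z)=\sum_{k\ge t}y_kz^k$ satisfies

$$(1-\lambda z)H'-\Big(\frac1z+\frac{\lambda}{1-z}\Big)H=(t-1)z^{t-1}.$$

Thus $H(z)=z(1-\lambda z)^{\zeta-1}(1-z)^{-\zeta}I_t(z)$, where $I_1=1$ and, for $t\ge2$,

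$$I_t(z)=\int_0^z\rho(x)(1-x)^\zeta\,dx,\qquad\rho(x)=(t-1)x^{t-2}(1-\lambda x)^{-\zeta}.$$

For $t\geq 2$, substitution gives $I_t(1)-I_t(z)=(1-z)^{\zeta+1}\int_0^1\rho(1-x(1-z))\,x^\zeta dx$. Hence, for every $t$,

$$\sum_km_kz^k=\frac{H(z)}{1-z}=I_t(1)\,z(1-\lambda z)^{\zeta-1}(1-z)^{-\zeta-1}+\big(\text{a function holomorphic on }|\lambda z|<1\big).$$

The coefficients of $(1-z)^{-\zeta-1}$ are $k^\zeta(1+o(1))/\Gamma(\zeta+1)$. Those of $(1-\lambda z)^{\zeta-1}$ and of the last term decay geometrically. Convolving, and using $u_k=\lambda u_{k-1}+m_k/k$, we obtain

$$k^{1-\zeta}u_k(\lambda)\longrightarrow\gamma_t(\lambda):=\frac{I_t(1)\,(1-\lambda)^{\zeta-2}}{\Gamma(\zeta+1)}.$$

All these estimates are locally uniform in $\lambda$. The holomorphic functional calculus therefore gives $T^{I-M}G_T\to\gamma_t(V)$. For real $\lambda$, every factor of $\gamma_t$ is positive. Note also that $m_k\to0$ if $I_t(1)=0$.

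**Step 2: the criterion.** If every eigenvalue of $V$ has $\operatorname{Re}\zeta<0$, then $T^M\to0$ and $\|G_T\|=o(1/T)$.

Suppose instead that an eigenvalue $\lambda$ has $\operatorname{Re}\zeta\ge0$. Put $r_k=m_k-\lambda m_{k-1}$, with $m_{t-1}=0$. Then

$$r_k-\lambda y_k=(1-\lambda)m_k,\qquad r_{k+1}=r_k+\lambda m_k/k,\qquad y_{k+1}=\lambda y_k+\lambda m_k/k.$$

It follows that

$$|r_{k+1}|^2-|y_{k+1}|^2=|r_k|^2-|\lambda y_k|^2+\tfrac2k(\operatorname{Re}\lambda-|\lambda|^2)|m_k|^2\ge|r_k|^2-|\lambda y_k|^2 .$$

Since $r_t=y_t=1$, we get $|r_k|^2\ge1-|\lambda|^2$ for all $k>t$. So $m_k\not\to0$, and $\gamma_t(\lambda)\ne0$. Finally, $\|G_T\|\ge|u_T(\lambda)|=\Omega(1/T)$. ∎

### A.4 Dense softmax case

#### A.4.1 Overview

We rewrite (1) as a system for a vector $u_k$ and a function $f_k$ of the query. Fix $t$ and $v\ne0$, and put

$$u_k=G_kv,\qquad y_t=v,\qquad y_k=J_ku_{k-1}\ \ (k>t),\qquad p_k=Ws_{k-1},\qquad\mu_k=\frac1k\sum_{i\le k}\delta_{h_i}.$$

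The queries $p_k$ lie in the closed ball $P$ of radius $2\sqrt n\|W\|$ about $0$ in the range of $W$. Volumes and densities on $P$ refer to Lebesgue measure on that subspace.

For a probability measure $\mu$ on $Q$, let

$$Z_\mu(p)=\int e^{p\cdot h}\mu(dh),\qquad c_\mu=\nabla\log Z_\mu,\qquad\Sigma_\mu=\nabla c_\mu .$$

Then $c_k=c_{\mu_k}(p_k)$. The matrix $\Sigma_\mu(p)$ is the covariance of a measure on $Q$, so its norm is at most $n$. For $h\in Q$, $y\in\mathbb R^n$ and continuous $f:P\to\mathbb R^n$, define

$$(\Psi_hy)(p)=e^{p\cdot h}\big(y+(p\cdot y)h\big),\qquad\mathcal If(p)=\int_0^1p\cdot f(\tau p)\,d\tau,\qquad K_\mu f=\frac{f-c_\mu\,\mathcal If}{Z_\mu}.$$

We have $\mathcal I\Psi_hy(p)=e^{p\cdot h}\,p\cdot y$, and hence

$$K_\mu\Psi_hy(p)=\frac{e^{p\cdot h}}{Z_\mu(p)}\big(I+(h-c_\mu(p))p^\top\big)y.$$

Set $f_k=\sum_{i=t}^k\Psi_{h_i}y_i$ and $q_k=K_{\mu_k}f_k$. For $k>t$, equation (1) becomes

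$$u_k=B_ku_{k-1}+\frac1kq_k(p_k),\qquad f_k=f_{k-1}+\Psi_{h_k}J_ku_{k-1},\qquad B_k=J_k+\Sigma_{\mu_k}(p_k)W. \tag{3}$$

We use three facts. Their constants do not depend on $\mu$.

**(F1)** *$\sup_P|f|\le C\sup_P|K_\mu f|$.* Differentiating along rays gives $\mathcal IK_\mu f=\mathcal If/Z_\mu$. Thus $f=Z_\mu(K_\mu f+c_\mu\mathcal IK_\mu f)$.

**(F2)** *$K_\mu\Psi_hy$ extends holomorphically to a fixed complex neighborhood of $P$, where it is bounded by $C|y|$.* Indeed, $\operatorname{Re}Z_\mu\ge c$ on a small enough neighborhood.

**(F3)** *Given $\mathcal F_{k-1}$, the state $h_k$ has density at most $C$. For large $k$, so does $p_{k+1}$.* The pre-activations are bounded, so $\tanh'$ is bounded below on them, which gives the first claim. Given $\mathcal F_{k-1}$, the vector $c_k$ is an $O(1/k)$-Lipschitz function of $h_k$. Thus $h_k\mapsto s_k$ is uniformly bi-Lipschitz for large $k$. So $s_k$ has bounded density and bounded support, and $p_{k+1}=Ws_k$ has bounded density on $P$.

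#### A.4.2 Non-summability

*Proof of Theorem 2.* Fix a unit vector $w$ in the range of $W$. Almost surely, the trajectory has two properties, neither of which involves $t$ or $v$.

(i) The numbers $w\cdot h_i$ are pairwise distinct.

(ii) For every open box $E$ with rational corners in the range of $W$, uniformly in $\nu\le N$,

$$\#\{N<k\le N+\nu:\ p_k\in E\}\le C|E|\,\nu+O(N^{2/3}).$$

Property (i) follows from (F3). For (ii), apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma to the martingale $\sum_k\big(1_E(p_k)-\mathbb P(p_k\in E\mid\mathcal F_{k-2})\big)$, and use (F3).

Fix such a trajectory, and suppose that $\sum|u_k|<\infty$. Then $\sum|y_i|<\infty$, so $f_k$ converges uniformly on $P$ to the entire function $f=\sum_{i\ge t}\Psi_{h_i}y_i$.

**Step 1: $f$ vanishes on $P$.** The matrices $B_k$ are bounded, so (3) gives $\varepsilon_N:=\sum_{k>N}|q_k(p_k)|/k\to0$. Let

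$$\nu_N=\big\lceil N\max(\sqrt{\varepsilon_N},N^{-1/4})\big\rceil=o(N).$$

On the window $N<k\le N+\nu_N$, the average of $|q_k(p_k)|$ is at most $2\sqrt{\varepsilon_N}$ for large $N$. Let $\pi_N$ be the empirical law of the queries in this window.

Pass to a subsequence along which $\mu_N\to\mu$ and $\pi_N\to\pi$ weakly. Since $\nu_N=o(N)$, the functions $q_k$ in the window converge uniformly to $K_\mu f$. Hence $\int|K_\mu f|\,d\pi=0$.

Since $\nu_N\ge N^{3/4}$, property (ii) gives $\pi(E)\le C|E|$ for all the boxes $E$. So $\pi$ is absolutely continuous, and $K_\mu f$ vanishes on a set of positive measure. It is real-analytic by (F2), so it vanishes on $P$. By (F1), so does $f$.

**Step 2: a contradiction.** By analyticity, $f(\tau w)=0$ for all $\tau\in\mathbb C$. Now

$$w\cdot f(\tau w)=\frac d{d\tau}\Big[\tau\sum_{i\ge t}e^{\tau w\cdot h_i}\,w\cdot y_i\Big],$$

so $\sum_ie^{\tau w\cdot h_i}\,w\cdot y_i\equiv0$. For imaginary $\tau$, this is the Fourier transform of the finite measure $\sum_i(w\cdot y_i)\delta_{w\cdot h_i}$. By Fourier uniqueness and (i), every $w\cdot y_i$ is zero.

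Consequently $0=f(\tau w)=\sum_ie^{\tau w\cdot h_i}y_i$. The same argument shows that every $y_i$ is zero. This contradicts $y_t=v\ne0$. ∎

#### A.4.3 Estimating $f_k$

Assume the hypotheses of Theorem 3, and put $\theta=\|V\|+n\|W\|$. Then $\|B_k\|\le\theta<1$. Functions on $P$ now carry the norm of $C^1(P,\mathbb R^n)$. Define the operators $O_kf=(K_{\mu_k}f)(p_k)$ and $D_k=\Psi_{h_k}J_k$. Then (3) reads

$$u_k=B_ku_{k-1}+\tfrac1kO_kf_k,\qquad f_k=f_{k-1}+D_ku_{k-1}.$$

The operators $B_k,O_k,D_k$ are norm-continuous functions of $(\mu_k,p_k,h_k)$, which ranges over a compact set.

**Proposition 2.** *There is a deterministic compact operator $\mathcal L$ such that, almost surely, $|u_k|=O(\|f_k\|/k)$ and $\|f_k\|=k^{\beta+o(1)}$, where $\beta\ge0$ is the real part of a spectral point of $\mathcal L$.*

*Proof.* **Step 1: the trajectory becomes stationary.** Let $\operatorname{dist}$ be the 1-Wasserstein distance on $Q$. We have

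$$c_{\mu'}(p)-c_\mu(p)=\int\frac{e^{p\cdot h}(h-c_\mu(p))}{Z_{\mu'}(p)}\,(\mu'-\mu)(dh).$$

For $p\in P$, the integrand is $\ell$-Lipschitz in $h$. So $|c_{\mu'}(p)-c_\mu(p)|\le\ell\operatorname{dist}(\mu,\mu')$.

Extend the inputs to a stationary sequence indexed by $\mathbb Z$. For fixed $\mu$, the maps $s\mapsto\tanh(Vs+\xi_k)+c_\mu(Ws)$ are $\theta$-contractions of $2Q$. They have a unique two-sided orbit $(s_k^\mu)$, which is stationary and ergodic. Moreover,

$$|s_k^\mu-s_k^{\mu'}|\le\frac{\ell}{1-\theta}\operatorname{dist}(\mu,\mu').$$

The map sending $\mu$ to the law of $\tanh(Vs_0^\mu+\xi_1)$ therefore has Lipschitz constant at most $\ell\|V\|/(1-\theta)$. This is less than $1$ by (2). Let $\mu_*$ be its fixed point, and mark with a star the quantities computed from $\mu_*$ and its orbit.

Put $\Delta=\limsup_k|s_k-s_k^*|$. By the ergodic theorem, the empirical law of the $h_i^*$ tends to $\mu_*$. Hence $\limsup\operatorname{dist}(\mu_k,\mu_*)\le\|V\|\Delta$. Comparing the two recursions gives $\Delta\le(\theta+\ell\|V\|)\Delta$, so $\Delta=0$ by (2). Thus $B_k,O_k,D_k$ differ from their starred versions by $o(1)$ in norm.

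**Step 2: $u_k$ is controlled by $f_k$.** Let $C$ bound all $\|O_k\|$ and $\|D_k\|$, and put $R=2C/(1-\theta)$. We claim that, for all large $k$,

$$k|u_k|\le R\|f_k\|. \tag{4}$$

If (4) holds at a large time $k-1$, then $\|f_k\|\ge\big(1-\frac{CR}{k-1}\big)\|f_{k-1}\|$. Therefore

$$k|u_k|\le\Big(\frac{\theta Rk}{k-1-CR}+C\Big)\|f_k\|\le R\|f_k\|,$$

because $\theta R+C<R$. So (4) persists once it holds at a large time.

If (4) failed at every large time, we would have $|u_k|\le\theta|u_{k-1}|+\frac{1-\theta}2|u_k|$. This gives geometric decay, contrary to Theorem 2. So the claim holds. Also $f_k\ne0$ for large $k$, since otherwise (4) would force $u$ to vanish from then on. By (4),

$$\|f_{k+1}-f_k\|=O(\|f_k\|/k). \tag{5}$$

**Step 3: averaging.** Unroll the recursion for $u_k$ by $r$ steps:

$$ku_k=\sum_{j=0}^{r-1}\frac k{k-j}B_k\cdots B_{k-j+1}O_{k-j}f_{k-j}+kB_k\cdots B_{k-r+1}u_{k-r}.$$

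The product of the $B$'s is empty when $j=0$. By (4) and (5), the last term has norm at most $(1+o(1))\theta^rR\|f_k\|$. Let $k\to\infty$ and then $r\to\infty$, using Step 1. This gives

$$f_{k+1}=f_k+\frac1k\big(\mathcal L_kf_k+o(\|f_k\|)\big),\qquad\mathcal L_k=D_{k+1}^*\sum_{j\ge0}B_k^*\cdots B_{k-j+1}^*O_{k-j}^* .$$

The sequence $(\mathcal L_k)$ is bounded, stationary and ergodic, and each term has rank at most $n$. Its values lie in a separable space of operators, because $D_k^*$ and $O_k^*$ range over compact sets. The vector-valued ergodic theorem [14] states that averages of an integrable stationary ergodic sequence in a separable Banach space converge almost surely in norm to its mean. Thus

$$\frac1N\sum_{k\le N}\mathcal L_k\to\mathcal L:=\mathbb E\,\mathcal L_0 .$$

The operator $\mathcal L$ is compact, as a norm limit of finite-rank operators. Also $\|\mathcal L\|\le C\|V\|/(1-\theta)$, with $C$ depending only on $n$ and $W$.

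By (5), $\|f_k\|$ is comparable to $\|f_N\|$ for $N\le k\le2N$. On that range, the sequence $f_k/k$ has size and total variation $O(\|f_N\|/N)$, while the partial sums of $\mathcal L_k-\mathcal L$ are $o(N)$. Summation by parts gives, uniformly for $N\le m\le2N$,

$$f_m=f_N+\sum_{k=N}^{m-1}\frac{\mathcal Lf_k}k+o(\|f_N\|).$$

The sequence $(m/N)^{\mathcal L}f_N$ satisfies the same relation. The discrete Gronwall inequality yields $f_{2N}=2^{\mathcal L}f_N+o(\|f_N\|)$.

**Step 4: the exponent.** Apply Lemma 2 to $x_j=f_{2^j}$ and $\mathcal S=2^{\mathcal L}$, and use (5) between powers of two. We obtain $\|f_k\|=k^{\beta+o(1)}$, where $\beta$ is the real part of a spectral point of $\mathcal L$. If $\beta<0$, then (4) makes $|u_k|$ summable. Theorem 2 therefore gives $\beta\ge0$. ∎

**Remark 1.** Take $W=0$, $n=1$ and $-\frac12<V<0$, with stationary ergodic noisy inputs. Then $P=\{0\}$ and $f_k$ is a number. The proof above, without its appeals to Theorem 2, shows that either $u_k$ decays geometrically or $|u_k|\le k^{\mathcal L-1+o(1)}$. Here

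$$\mathcal L=\mathbb E\big[J_1^*(1+J_0^*+J_0^*J_{-1}^*+\cdots)\big]<0,$$

since $-\frac12<J_k^*<0$. So Theorems 2 and 3 both fail at $W=0$.

#### A.4.4 Putting it all together

*Proof of Theorem 3.* Proposition 2 gives $|u_T|\le T^{\beta-1+o(1)}$ almost surely. For the lower bound, fix $0<\varepsilon<\frac14$ and let $S_k=\sum_{i=t}^k|y_i|$.

**Step 1: $q_k$ is large somewhere.** Since $\beta\ge0$, we have $S_k\le k^{\beta+o(1)}$. Also $\|f_k\|_{C^2}\le CS_k$, so $S_k=k^{\beta+o(1)}$. The interpolation inequality $\|f\|_{C^1}^2\le C\|f\|_{C^0}\|f\|_{C^2}$ on the ball $P$, together with (F1), gives

$$\sup_P|q_k|\ge S_k\,k^{-o(1)}\quad\text{almost surely}. \tag{6}$$

**Step 2: $q_k$ is large at most queries.** Let $p^0$ maximize $|q_k|$ on $P$, and let $w$ be the unit vector in the direction of $q_k(p^0)$. By (F2), Lemma 1 applies, with a fixed $\Omega$, to

$$x\mapsto\frac{w\cdot q_k(p^0+x(p-p^0))}{CS_k}$$

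for every $p\in P$. Integrating in polar coordinates about $p^0$ and using (6), we get

$$\int_P\log\frac{CS_k}{|q_k(p)|}\,dp\le C'\log\frac{CS_k}{\sup_P|q_k|}=o(\log k).$$

The integrand is nonnegative. Both $q_{T-2}$ and $S_{T-2}$ are $\mathcal F_{T-2}$-measurable. By (F3) and Markov's inequality,

$$\mathbb P\big(|q_{T-2}(p_T)|\le T^{-\varepsilon}S_{T-2}\mid\mathcal F_{T-2}\big)\to0\quad\text{almost surely}.$$

By dominated convergence, the unconditional probability also tends to zero.

Next, $|y_k|=O(S_k/k)$ by (4), and $\mu_k-\mu_{k-1}$ has total variation at most $2/k$. So $\sup_P|q_k-q_{k-1}|=O(S_k/k)$. By (3), with probability tending to $1$,

$$|u_T|+|u_{T-1}|\ge|q_T(p_T)|/T\ge T^{\beta-1-2\varepsilon}. \tag{7}$$

**Step 3: from two times to one.** The same estimates give

$$u_T=\operatorname{diag}(1-h_T^2)Vu_{T-1}+z_T+O(S_T/T^2),$$

where $z_T=\Sigma_{\mu_{T-1}}(p_T)Wu_{T-1}+q_{T-1}(p_T)/T$ is $\mathcal F_{T-1}$-measurable.

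Since $V$ is invertible, there is an $\mathcal F_{T-1}$-measurable coordinate $j$ with $|(Vu_{T-1})_j|\ge c|u_{T-1}|$. By (F3), the number $1-h_{T,j}^2$ lies in any $\mathcal F_{T-1}$-measurable interval of length $\delta$ with conditional probability at most $C\sqrt\delta$. So, with probability tending to $1$,

$$|u_T|\ge T^{-\varepsilon}|u_{T-1}|-T^{\beta-2+\varepsilon}.$$

Combining this with (7) gives $2|u_T|\ge T^{\beta-1-3\varepsilon}-T^{\beta-2+\varepsilon}$. The first term dominates, and $\varepsilon$ is arbitrarily small. ∎

### A.5 Sparse relevance case with bounded dependency depth

*Proof of Theorem 4.* In (1) we now have $J_i=g\operatorname{diag}(1-h_i^2)V$. Constants depend only on $n,a,V,\Lambda$, except in Step 2.

**Step 1: a uniform holomorphic extension.** Write $s_k=\Phi_k(g;s_0,\dots,s_{k-1})$. The map $\Phi_k$ forms $h_i=\tanh(g(Vs_{i-1}+\xi_i))$ for $i\le k$ and then applies the attention formula. Its derivative in $s_l$ is $F_{k,l}$.

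Suppose that $g\in[0,1]$ and every $s_l\in2Q$. The Cauchy–Schwarz inequality gives $\sum_i\alpha_{i,k}|h_i-c_k|\le\sqrt n$, so

$$\sum_l\|F_{k,l}\|\le(2+\sqrt n\,a_h)\|V\|+\sqrt n\,a_s<1 .$$

Now move each argument into the complex domain by at most $\rho$. Each $h_i$, $J_i$, score and score derivative changes by $O(\rho)$. Each $\alpha_{i,k}$ is therefore multiplied by $1+O(\rho)$, and $c_k$ changes by $O(\rho)$. These bounds are uniform in $k$ and the mask. For a small fixed $\rho$, the map $\Phi_k$ is thus holomorphic on this region and satisfies

$$\sum_l\|F_{k,l}\|\le\theta'<1,\qquad\|E_{t,k}\|\le C_1,\qquad|\partial_g\Phi_k|\le C_1,$$

with $C_1\geq 1$. Put $\delta=\min(1,(1-\theta')\rho/C_1)$. If $g_0\in[0,1]$ and $|g-g_0|<\delta$, induction on $k$ gives

$$|s_k(g)-s_k(g_0)|\le\theta'\rho+C_1\delta\le\rho .$$

So $G_T$ is holomorphic on the open $\delta$-neighborhood $\Omega$ of $[0,1]$. By (1), $\|G_T\|\le C_0:=C_1/(1-\theta')$ on $\Omega$.

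**Step 2: the leading term.** Fix $T$ and let $g\to0$. All states are $O(g)$. Put $\omega_{i,k}=1_{i=k}+1_{i\in A_k}/|A_k|$. Then

$$E_{i,k}=\omega_{i,k}I+O(g),\qquad J_i=gV+O(g^2).$$

Since $\sum_i\alpha_{i,k}(h_i-c_k)=0$, we may subtract $\partial_sa(s_{k-1},0)$ from each score derivative in $Y_k$. This shows that $Y_k=O(g^2)$. Hence $F_{k,l}=g\,\omega_{l+1,k}V+O(g^2)$. Moreover, $E_{i,k}$ and $F_{k,i-1}$ vanish identically when $\omega_{i,k}=0$.

Unrolling (1) therefore expresses $G_T$ as the sum of $F_{k_j,k_{j-1}}\cdots F_{k_1,k_0}E_{t,k_0}$ over dependency chains. Chains of depth greater than $d$ contribute $O(g^{d+1})$. So

$$G_T(g)=g^d\chi V^d+O(g^{d+1}),\qquad\chi=\sum_{\text{chains of depth }d}\omega_{t,k_0}\prod_{r=1}^d\omega_{k_{r-1}+1,k_r}\ \ge\ \kappa^{-(d+1)} .$$

**Step 3: small values are rare.** The function $G_T(g)/g^d$ is holomorphic on $\Omega$. By the maximum principle on $|g|<\delta$, and directly elsewhere, its norm is at most $C_0\delta^{-d}$. Put

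$$R_d=2C_0\delta^{-d}\ge1,\qquad\varphi(g)=\det\frac{G_T(g)}{R_d\,g^d}.$$

The matrix in this determinant has norm at most $\frac12$. Hence $|\varphi|<1$, and for $g\in(0,1]$,

$$\sigma_{\min}(G_T(g))\ge g^d|\varphi(g)|,\qquad\|G_T(g)\|\ge g^d|\varphi(g)|^{1/n}. \tag{8}$$

By Step 2, $\varphi(0)=(\chi/R_d)^n(\det V)^d$. Therefore

$$\frac1n\log\frac1{|\varphi(0)|}\le(d+1)(\log\kappa+C). \tag{9}$$

Lemma 1 and Markov's inequality give $\log(1/|\varphi(g)|)\le C\log(4/\varepsilon)\log(1/|\varphi(0)|)$ outside a set of measure at most $\varepsilon/2$. Outside $[0,\varepsilon/2]$, we have $g^d\ge(\varepsilon/2)^d$. Part (a) now follows from (8) and (9).

For part (b), apply the disc case of Lemma 1 to $x\mapsto\varphi(rx)$, with $R=\delta/r$. For small $r$, equations (8) and (9) give

$$\frac1r\int_0^r\log\|G_T(g)\|\,dg\ge d(\log r-1)-(1+\eta)(d+1)(\log\kappa+C),$$

where $\eta=O(1/\log(1/r))$ and $\eta\le1$. Exponentiating proves (b). ∎
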